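# The exact range of the summability condition for multi-step inertial proximal contraction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-step inertial proximal contraction algorithm (MiPCA) for finding a zero of the sum of a maximal monotone operator and a monotone Lipschitz operator in a Hilbert space, under its usual stepsize conditions. Zhang, Dong and Chen stated that it converges weakly if $\sum_i\sup_k|\alpha_{i,k}|<1$ and a summability condition holds. We show that this can fail when the inertial parameters $\alpha_{i,k}$ change sign, and we find the exact criterion. In that parameter class, summability guarantees convergence if and only if the bounded solution of $t_k=1+\sum_i\alpha_{i,k+1+i}t_{k+1+i}$ has a square-summable negative part. Our sufficient condition also covers parameters far outside this class, including all constant ones with $\sum_i\alpha_i<1$. For parameters varying in a box containing the origin, we determine when square-summable inertial terms guarantee convergence. For nonnegative boxes we also determine when no summability is needed. The converse statements use examples in $\ell^2$ whose stepsizes need not be bounded above.

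*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Monotone variational inclusion, proximal contraction algorithm, multi-step inertia, summability condition.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to2^H$ be maximal monotone, and let $f:H\to H$ be monotone and Lipschitz continuous. We consider the problem
$$\text{find }x^*\in H\text{ such that }0\in A(x^*)+f(x^*).\tag{1.1}$$
The proximal contraction algorithm of Zhang and Wang [16], which extends the projection and contraction method of He [9], solves (1.1) without cocoercivity of $f$.

Inertial extrapolation goes back to Polyak [14]. Alvarez and Attouch [1] proved weak convergence of the inertial proximal point algorithm in two situations. In the first, $0\le\alpha_k\le\alpha<1$ and $\sum_k\alpha_k\|x_k-x_{k-1}\|^2<\infty$. In the second, $\{\alpha_k\}$ is nonnegative, nondecreasing and bounded by some $\alpha<1/3$. Moudafi and Oliny [13] added a cocoercive term. Liang [11] and Dong et al. [7] used several previous iterates:
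$$\omega_k=x_k+\sum_{i\in S}\alpha_{i,k}(x_{k-i}-x_{k-i-1}),\qquad S=\{0,\dots,s-1\}.$$

Zhang, Dong and Chen [15] combined this extrapolation with the method of [16]. Their main result, [15, Theorem 3.1], asserts weak convergence provided that
$$\rho:=\sum_{i\in S}\sup_k|\alpha_{i,k}|<1\tag{1.2}$$
and
$$\sum_k\max_{i\in S}|\alpha_{i,k}|\sum_{i\in S}\|x_{k-i}-x_{k-i-1}\|^2<\infty.\tag{1.3}$$
They left open the rate of convergence and the choice of multi-step parameters independently of the iterates.

The closest other results are the following. Attouch and Cabot [2] analysed one nonnegative inertial parameter through a sequence satisfying $t_k=1+\alpha_{k+1}t_{k+1}$. Maulén, Fierro and Peypouquet [12] obtained convergence without summability for one nondecreasing parameter. Iyiola and Shehu [10] did so for the proximal point algorithm with two constant parameters, the second being nonpositive. Combettes and Glaudin [4] allowed general affine combinations of past iterates, assuming that the nonnegative solutions of an associated scalar inequality converge. These are sufficient conditions, and they do not determine for which signed, varying parameters (1.3) yields convergence.

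We settle this question for the whole class (1.2). Our tool is a signed, multi-step version of the sequence of [2], which we call the *gain*. Put
$$E_k=\sum_{i\in S}|\alpha_{i,k}|\,\|x_{k-i}-x_{k-i-1}\|.$$
For bounded parameters, (1.3) implies
$$\sum_kE_k^2<\infty.\tag{1.4}$$
Assuming that (1.1) is solvable and that the stepsize conditions of [15] hold, we prove the following.

- Condition (1.4) gives weak convergence whenever the gain equation has a bounded nonnegative solution up to a square-summable error (Theorem 3.1). Neither (1.2) nor stability of the inertial recursion is required.
- Under (1.2), each of (1.3) and (1.4) guarantees convergence if and only if the negative part of the gain is square-summable (Theorem 3.3). Hence [15, Theorem 3.1] is false as stated. Example 5.1 shows this explicitly with $s=1$ and bounded stepsizes.
- Let $\alpha_{i,k}$ vary in $[-b_i,a_i]$, where $a_i,b_i\ge0$. Then each of (1.3) and (1.4) guarantees convergence if and only if $\sum_i a_i<1$ and $\sum_i(a_i+b_i)\le1$. Outside this range, a rule $E_k\le\epsilon_k$ with positive nonincreasing $\epsilon_k$ guarantees convergence only if $\sum_k\epsilon_k<\infty$ (Corollary 3.1 and Theorem 3.4).
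- We give an explicit range of arbitrarily varying parameters in which no summability is needed (Theorem 3.2). It is exact for nonnegative boxes. Off its boundary we obtain an explicit $O(N^{-1/2})$ bound for the best residual.

The converse statements concern guarantees over all Hilbert spaces and all admissible stepsizes. Their proofs use $H=\ell^2$ and, in general, stepsizes that are not bounded above.

Section 2 studies the gain. Section 3 contains the algorithm, the convergence theorems and their converses. Section 4 treats variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

We write $t^\pm=\max\{\pm t,0\}$ and $J^A_\lambda=(I+\lambda A)^{-1}$.

**Lemma 2.1.** ([3]) *The operator $A+f$ is maximal monotone. In particular, its graph is sequentially closed for the weak topology in the first variable and the strong topology in the second.*

**Lemma 2.2.** (Opial, see [3]) *Let $\emptyset\ne C\subset H$. If $\lim_k\|x_k-u\|$ exists for each $u\in C$, and all weak sequential cluster points of $\{x_k\}$ lie in $C$, then $\{x_k\}$ converges weakly to a point of $C$.*

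Given real numbers $\alpha_{i,k}$ ($i\in S$, $k\ge0$) and a sequence $\{x_k\}$ with $x_k=x_0$ for $k<0$, put
$$v_k=x_k-x_{k-1},\qquad e_k=\sum_{i\in S}\alpha_{i,k}v_{k-i},\qquad\omega_k=x_k+e_k,\qquad r_k=x_{k+1}-\omega_k.$$
Thus $v_{k+1}=e_k+r_k$.

**Definition 2.1.** The *defect* of a real sequence $\{t_k\}_{k\ge0}$ is
$$\eta_k=t_k-1-\sum_{i\in S}\alpha_{i,k+1+i}\,t_{k+1+i}.\tag{2.1}$$
A bounded sequence with zero defect is called a *gain*.

For $a_i,b_i\ge0$ we write $\mathcal B=\prod_{i\in S}[-b_i,a_i]$, $\mathbf a=(a_i)$, $a=\sum_i a_i$ and $b=\sum_i b_i$. When $a<1$, we put
$$M=\frac1{1-a},\qquad\mu_*(\mathbf a)=\frac{a^2+\sum_{i\in S}(2i+1)a_i}{(1-a)^2}.$$

**Lemma 2.3.** (i) *Under (1.2) there is exactly one gain, and $|t_k|\le1/(1-\rho)$.*

(ii) *If $\alpha_{\cdot,k}\in\mathcal B$ for all $k$, $a<1$ and $a+b\le1$, then there is a gain with $0\le(1-a-b)M\le t_k\le M$.*

*Proof.* Part (i) follows from the contraction principle in $\ell^\infty$.

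For (ii), set $t_k=1$ for $k\ge N$ and solve $\eta_k=0$ backwards for $k<N$. If all later terms lie in $[0,M]$, then $1-bM\le t_k\le1+aM=M$, and $1-bM=(1-a-b)M\ge0$. Let $N\to\infty$ along a diagonal subsequence. □

The next lemma introduces an auxiliary sequence. For one constant parameter it is familiar from the heavy ball method; see [8].

**Lemma 2.4.** *For a real sequence $\{t_k\}$ with defect $\{\eta_k\}$, define*
$$p_k=\sum_{i\in S}\sum_{j=0}^i\alpha_{i,k+j}t_{k+j}v_{k+j-i},\qquad z_k=x_k+p_k,\qquad w_k=p_k+p_{k+1}-e_k.$$
*Then $z_0=x_0$, and*
$$z_{k+1}-z_k=t_kr_k-\eta_kv_{k+1},\qquad z_k+z_{k+1}=\omega_k+x_{k+1}+w_k.\tag{2.2}$$

*Proof.* We have $p_0=0$. The inner sums telescope, so
$$p_{k+1}-p_k=\sum_{i\in S}\alpha_{i,k+1+i}t_{k+1+i}v_{k+1}-t_ke_k=(t_k-1-\eta_k)v_{k+1}-t_ke_k.$$
Adding $v_{k+1}$ gives the first identity. The second follows from the definitions. □

**Lemma 2.5.** *Let $|\alpha_{i,k}|\le a_i$ with $a<1$, and let $\{t_k\}$ be the gain. There are real kernels $G,K$, depending only on the parameters, such that*
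$$v_n=\sum_{0\le l<n}G(n,l)r_l,\qquad w_k=\sum_{0\le l\le k}K(k,l)r_l.$$
*They satisfy $|G(n,l)|\le G^*(n-l)$ and $|K(k,l)|\le K^*(k-l)$, where $G^*,K^*$ decay geometrically and*
$$\sum_jG^*(j)=M,\qquad\sum_jK^*(j)=\mu_*(\mathbf a),\qquad K^*(1)>0\text{ if }a>0.$$
*If all $\alpha_{i,k}\ge0$, then $K\ge0$ and $\sum_kt_kK(k,l)\le\mu_*(\mathbf a)t_l$.*

*Proof.* Let $G(\cdot,l)$ be the scalar solution of $v_{k+1}=e_k+r_k$ with $r_l=1$ and all other $r_k=0$. Stars denote the corresponding quantities for the constant parameters $a_i$, whose gain is $M$. Induction gives $|G(n,l)|\le G^*(n-l)$ and $G^*(j)\le a^{(j-1)/s}$ for $j\ge 1$. Summing the recursion gives $\sum_jG^*(j)=M$. Applying Lemma 2.4 to this scalar solution, for which $p_k\to0$, gives $\sum_nG(n,l)=t_l$.

Write $w_k=\sum_{j=-1}^{s-1}D_{j,k}v_{k-j}$. Each $D_{j,k}$ is a sum of terms of the forms $\alpha_{i,n}t_n$ and $\alpha_{i,k}(t_k-1)$. Since $|t_n|\le M$ and $|t_k-1|\le aM=M-1$, we get $|D_{j,k}|\le D_j^*$, where
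$$\sum_jD_j^*=2M\sum_{i\in S}(i+1)a_i-a=\frac{\mu_*(\mathbf a)}M,\qquad D_0^*\ge Ma-a_0\ge(M-1)a.$$
Take $K(k,l)=\sum_jD_{j,k}G(k-j,l)$. The assertions about $K^*$ follow, because $K^*(1)\ge D_0^*$.

For nonnegative parameters we have $t_k\ge1$, $G\ge0$ and $D_{j,k}\ge0$. Hence $K\ge0$ and
$$\sum_kt_kK(k,l)\le M\sum_jD_j^*\sum_nG(n,l)=\mu_*(\mathbf a)t_l.\qquad□$$

## 3. Algorithms and convergence analysis

### 3.1. The multi-step inertial proximal contraction algorithm

The following assumptions are in force throughout.

**Condition (i)** The solution set $\Gamma$ of (1.1) is nonempty.

**Condition (ii)** $f$ is monotone.

**Condition (iii)** $f$ is $L$-Lipschitz continuous.

We use the algorithm of [15], with arbitrary real inertial parameters.

**Algorithm 3.1.** Fix $\gamma\in(0,2)$ and $x_0\in H$, and let $x_k=x_0$ for $k<0$.

(S.1) Form $\omega_k=x_k+\sum_{i\in S}\alpha_{i,k}(x_{k-i}-x_{k-i-1})$ and $y_k=J^A_{\lambda_k}(\omega_k-\lambda_kf(\omega_k))$. Stop if $y_k=\omega_k$, in which case $\omega_k\in\Gamma$.

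(S.2) Put
$$d_k=\omega_k-y_k-\lambda_k(f(\omega_k)-f(y_k)),\qquad\phi_k=\langle\omega_k-y_k,d_k\rangle,\qquad\beta_k=\phi_k/\|d_k\|^2,$$
and $x_{k+1}=\omega_k-\gamma\beta_kd_k$.

(S.3) Increase $k$ by one and return to (S.1).

**Definition 3.1.** ([15]) The *stepsize conditions* hold if, for some $c_1,c_2\in(0,1)$ and $\underline\lambda>0$,
$$\phi_k\ge c_1\|\omega_k-y_k\|^2,\qquad\beta_k\ge c_2,\qquad\lambda_k\ge\underline\lambda.$$

The first inequality ensures $d_k\ne0$. The conditions hold if $\{\lambda_k\}$ stays in a compact subset of $(0,1/L)$. If $f=0$, then $\beta_k=1$ and they reduce to $\inf_k\lambda_k>0$.

A *run* is a nonterminating execution of Algorithm 3.1 under Conditions (i)–(iii) and the stepsize conditions. It *converges* if $\{x_k\}$, $\{y_k\}$ and $\{\omega_k\}$ converge weakly to the same point of $\Gamma$. We put
$$\mu=\frac{2-\gamma}\gamma,\qquad\operatorname{res}_k=\operatorname{dist}\big(0,(A+f)(y_k)\big).$$

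### 3.2. Convergence analysis

**Lemma 3.1.** *Consider a run, a point $u\in\Gamma$ and a nonnegative sequence $\{t_k\}$.*

(i) *With $\Delta_k=\|z_k-u\|+\|z_{k+1}-u\|$, we have*
$$\|z_{k+1}-u\|^2-\|z_k-u\|^2\le t_k\big(\langle r_k,w_k\rangle-\mu\|r_k\|^2\big)+|\eta_k|\|v_{k+1}\|\Delta_k.\tag{3.1}$$
*Equality holds if $\eta_k=0$ and $\langle d_k,y_k-u\rangle=0$.*

(ii) $\operatorname{res}_k\le\|r_k\|/(\gamma c_2\underline\lambda)$.

(iii) *If $r_k\to0$, $e_k\to0$, and $\lim_k\|x_k-u\|$ exists for every $u\in\Gamma$, then the run converges.*

*Proof.* The definition of $y_k$ gives $d_k/\lambda_k\in(A+f)(y_k)$. By monotonicity, $\langle d_k,y_k-u\rangle\ge0$, so $\langle d_k,\omega_k-u\rangle\ge\beta_k\|d_k\|^2$. Since $r_k=-\gamma\beta_kd_k$,
$$\langle r_k,\omega_k+x_{k+1}-2u\rangle=2\langle r_k,\omega_k-u\rangle+\|r_k\|^2\le-\mu\|r_k\|^2.$$
The left side of (3.1) equals $\langle z_{k+1}-z_k,z_k+z_{k+1}-2u\rangle$, so (i) follows from (2.2).

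Next, $c_1\|\omega_k-y_k\|\le\|d_k\|\le\|r_k\|/(\gamma c_2)$, which proves (ii). Under the hypotheses of (iii), it also gives $y_k-x_k\to0$ and $d_k/\lambda_k\to0$. Lemmas 2.1 and 2.2 complete the proof. □

**Theorem 3.1.** (Conditional convergence) *Consider a run with arbitrary real inertial parameters that satisfies (1.4). Suppose that some bounded nonnegative sequence $\{t_k\}$ has a defect satisfying*
$$\sum_k\min\{\eta_k^2,\ |\eta_k|\|v_{k+1}\|\}<\infty.\tag{3.2}$$
*Then the run converges, $\sum_k\|v_k\|^2<\infty$, and $\min_{k\le N}\operatorname{res}_k=o(N^{-1/2})$.*

*Proof.* Let $\bar t=\sup_kt_k$. Since $\|e_k\|\le E_k$ and $\|p_k\|\le\bar t\sum_{j=0}^{s-1}E_{k+j}$, the sequences $\{e_k\}$, $\{p_k\}$ and $\{w_k\}$ are square-summable. Let $\pi_k$ be the $k$th term of (3.2). Then
$$|\eta_k|\|v_{k+1}\|\le\pi_k+\sqrt{\pi_k}\,\|v_{k+1}\|.\tag{3.3}$$

We first bound $v_{k+1}$, allowing for the possibility that $t_k$ vanishes. Multiply (2.1) by $v_{k+1}$ and use $|\alpha_{i,k+1+i}|\|v_{k+1}\|\le E_{k+1+i}$. This gives
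$$\|v_{k+1}\|\le t_k\|r_k\|+\bar t\sum_{j=0}^sE_{k+j}+|\eta_k|\|v_{k+1}\|.$$
For large $k$ we have $\sqrt{\pi_k}\le1/2$, and (3.3) yields
$$\|v_{k+1}\|\le2t_k\|r_k\|+\chi_k,\qquad\chi_k:=2\pi_k+2\bar t\sum_{j=0}^sE_{k+j}.\tag{3.4}$$
The sequence $\{\chi_k\}$ is square-summable.

Fix $u\in\Gamma$. By (3.3), (3.4) and Young's inequality, for large $k$,
$$|\eta_k|\|v_{k+1}\|\Delta_k\le(\pi_k+\sqrt{\pi_k}\chi_k)\Delta_k+\frac\mu4t_k\|r_k\|^2+\frac{4\bar t}\mu\pi_k\Delta_k^2,$$
$$t_k\langle r_k,w_k\rangle\le\frac\mu4t_k\|r_k\|^2+\frac{\bar t}\mu\|w_k\|^2.$$
Put $\Phi_k=1+\|z_k-u\|^2$. Each of $1$, $\Delta_k$ and $\Delta_k^2/2$ is at most $\Phi_k+\Phi_{k+1}$. Therefore (3.1) gives
$$\Phi_{k+1}-\Phi_k+\frac\mu2t_k\|r_k\|^2\le\delta_k(\Phi_k+\Phi_{k+1}),\tag{3.5}$$
where $\delta_k=\pi_k+\sqrt{\pi_k}\chi_k+\bar t(8\pi_k+\|w_k\|^2)/\mu$ is summable.

Eventually $\Phi_{k+1}\le\frac{1+\delta_k}{1-\delta_k}\Phi_k$, so $\{\Phi_k\}$ is bounded. The right side of (3.5) is then summable. Hence $\{\Phi_k\}$ converges and $\sum_kt_k\|r_k\|^2<\infty$. By (3.4), $\{v_k\}$ is square-summable, and so is $r_k=v_{k+1}-e_k$. Since $p_k\to0$, the limit of $\|x_k-u\|$ exists. Lemma 3.1(ii) and (iii) give the conclusions. □

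**Corollary 3.1.** *The conclusions of Theorem 3.1 hold for a run satisfying (1.4) in each of the following cases.*

(a) *Condition (1.2) holds and the gain satisfies $\sum_k(t_k^-)^2<\infty$.*

(b) *$\alpha_{\cdot,k}\in\mathcal B$ for all $k$, where $a<1$ and $a+b\le1$.*

(c) *The parameters are bounded, $\sup_k\sum_i\alpha_{i,k}<1$, and $\sum_k|\alpha_{i,k+1}-\alpha_{i,k}|^2<\infty$ for each $i$.*

(d) $\sum_kE_k<\infty$.

*Proof.* In case (a), the defect of $\{t_k^+\}$ is $t_k^--\sum_i\alpha_{i,k+1+i}t^-_{k+1+i}$, which is square-summable. In case (b), use Lemma 2.3(ii).

In case (c), take $t_k=(1-\sum_i\alpha_{i,k})^{-1}$. Its defect is $\sum_i(\alpha_{i,k}t_k-\alpha_{i,k+1+i}t_{k+1+i})$, which is square-summable.

In case (d), take $t_k=1$. Then $|\eta_k|\|v_{k+1}\|\le\sum_iE_{k+1+i}$. □

**Remark 3.1.** Case (b) contains the convergence statement of [15, Theorem 3.1] for nonnegative parameters. Case (d) is the classical case of summable errors.

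Case (c) gives an online rule for coefficients of any size. Choose real $\alpha_i$ with $\sum_i\alpha_i<1$ and a positive square-summable sequence $\{\epsilon_k\}$. With $\theta_{-1}=1$ and $\epsilon_k/0=\infty$, set
$$\alpha_{i,k}=\theta_k\alpha_i,\qquad\theta_k=\min\Big\{\theta_{k-1},\ \frac{\epsilon_k}{\sum_i|\alpha_i|\|v_{k-i}\|}\Big\}.$$
Then (1.4) and (c) hold, so every resulting run converges.

We next remove the summability condition. The parameters need not be monotone in $k$.

**Theorem 3.2.** (Unconditional convergence) *Consider a run with $\alpha_{\cdot,k}\in\mathcal B$ for all $k$. It converges in each of the following cases.*

(i) *$b=0$, $a<1$, and $\kappa:=\mu-\mu_*(\mathbf a)\ge0$.*

(ii) *$a+b<1$ and*
$$\kappa:=(1-a-b)M\Big(\mu-\frac{\mu_*(\bar{\mathbf a})}{\sqrt{1-a-b}}\Big)>0,\qquad\text{where }\bar a_i=\max\{a_i,b_i\}.$$

*In either case, if $\kappa>0$, then*
$$\min_{k<N}\operatorname{res}_k\le\frac{\operatorname{dist}(x_0,\Gamma)}{\gamma c_2\underline\lambda\sqrt{\kappa N}}.\tag{3.6}$$

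*Proof.* Let $\{t_k\}$ be the gain, and fix $u\in\Gamma$.

(i) Here $1\le t_k\le M$. Write $\mu_*=\mu_*(\mathbf a)$, and put $r_{-1}=0$ and $K(0,-1)=0$. Following the proof of the Schur test, define
$$R_n=\frac12\sum_{l<n}\sum_{k\ge n}t_kK(k,l)\|r_l\|^2,\qquad V_n=\|z_n-u\|^2+R_n.$$
By Lemma 2.5,
$$R_{n+1}-R_n\le\frac{\mu_*t_n}2\|r_n\|^2-\frac{t_n}2\sum_{l\le n}K(n,l)\|r_l\|^2,$$
$$\langle r_n,w_n\rangle=\frac12\sum_{l\le n}K(n,l)\big(\|r_n\|^2+\|r_l\|^2-\|r_n-r_l\|^2\big),$$
$$\sum_{l\le n}K(n,l)\le\mu_*-\big(K^*(1)-K(n,n-1)\big).$$
Insert these into (3.1), and among the differences $r_n-r_l$ keep only the one with $l=n-1$. We obtain
$$V_{n+1}-V_n\le-\kappa\|r_n\|^2-\frac{K^*(1)}2m_n^2,\qquad m_n:=\min\{\|r_n\|,\|r_n-r_{n-1}\|\}.$$
Thus $\{V_n\}$ converges, $\{z_n\}$ is bounded, and $\kappa\sum_n\|r_n\|^2\le\|x_0-u\|^2$. With Lemma 3.1(ii), this proves (3.6). Moreover $m_n\to0$, because $K^*(1)>0$ if $a>0$, and $\kappa=\mu>0$ if $a=0$.

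We claim that $r_n\to0$. Otherwise there is $\delta>0$ with $\|r_k\|\ge2\delta$ for infinitely many $k$. Given $J\ge1$, take such a $k>J$ with $m_n<\delta/J$ for all $n\ge k-J$. Induction on $j$ gives $\|r_{k-j}-r_k\|\le j\delta/J$ for $0\le j\le J$. Indeed, this bound implies $\|r_{k-j}\|\ge\delta$, which forces $m_{k-j}=\|r_{k-j}-r_{k-j-1}\|$. Consequently,
$$\Big\langle z_{k+1}-z_{k-J},\frac{r_k}{\|r_k\|}\Big\rangle=\sum_{j=0}^Jt_{k-j}\Big\langle r_{k-j},\frac{r_k}{\|r_k\|}\Big\rangle\ge J\delta.$$
For large $J$ this contradicts the boundedness of $\{z_n\}$.

The geometric decay in Lemma 2.5 now shows that $v_n$, $e_n$, $p_n$ and $R_n$ tend to zero. Hence $\lim_n\|x_n-u\|$ exists, and Lemma 3.1(iii) applies.

(ii) Lemma 2.5, applied with $\bar{\mathbf a}$, and Young's convolution inequality give $\sum_{k<N}\|w_k\|^2\le\mu_*(\bar{\mathbf a})^2\sum_{k<N}\|r_k\|^2$. Since $(1-a-b)M\le t_k\le M$, the Cauchy–Schwarz inequality yields
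$$\sum_{k<N}t_k\langle r_k,w_k\rangle\le\frac{\mu_*(\bar{\mathbf a})}{\sqrt{1-a-b}}\sum_{k<N}t_k\|r_k\|^2.$$
Summing (3.1) gives $\kappa\sum_k\|r_k\|^2\le\|x_0-u\|^2$, and hence (3.6). By Lemma 2.5, $\{v_k\}$ is square-summable. Thus (1.4) holds and Corollary 3.1(b) applies. □

For $s=1$, strict inequality in (i) reads $\gamma(1-a+2a^2)<2(1-a)^2$. This is the bound known for constant or nondecreasing parameters [2, 12].

### 3.3. Necessity of the conditions

The examples below are built by the gliding hump method. Unless stated otherwise, they use
$$H=\ell^2,\qquad f=0,\qquad A=\operatorname{diag}(\zeta\sigma_n)_{n\ge1},\qquad0<\sigma_n\le1/n,\qquad x_0=(2^{-n})_{n\ge1},\qquad\lambda_k\ge1.$$
Here $\zeta=1$ or $\zeta=\mathrm i$. In the second case, complex $\ell^2$ is regarded as a real Hilbert space. The operator $A$ is maximal monotone and $\Gamma=\{0\}$. The coordinates evolve independently:
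$$x_{k+1}^{(n)}=\big(1-h(\lambda_k\zeta\sigma_n)\big)\omega_k^{(n)},\qquad h(\tau)=\frac{\gamma\tau}{1+\tau}.$$
For $\tau\ne0$ with $\operatorname{Re}\tau\ge0$, we have $|1-h(\tau)|<1$ and $|h(\tau)|\le\gamma\min\{1,|\tau|\}$. For fixed $k$, the ratio $\omega_k^{(n)}/x_0^{(n)}$ tends to $1$ as $n\to\infty$. Thus $\omega_k\notin\Gamma$, and the algorithm never stops.

**Theorem 3.3.** (Exact criterion) *Fix $\gamma\in(0,2)$ and inertial parameters satisfying (1.2), and let $\{t_k\}$ be their gain. For runs with these parameters, the following are equivalent.*

(a) $\sum_k(t_k^-)^2<\infty$.

(b) *Every run satisfying (1.4) converges.*

(c) *Every run satisfying (1.3) converges.*

(d) *Every run with $\sum_k\|v_k\|^2<\infty$ is bounded.*

*Proof.* Corollary 3.1(a) gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. Suppose that (a) fails. We construct an unbounded run with $\zeta=1$ and $\sum_k\|v_k\|^2\le1$. Put $\bar\alpha_i=\sup_k|\alpha_{i,k}|$.

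*Step 1. Unit stepsizes damp each coordinate.* Consider one coordinate, with eigenvalue $\sigma\in(0,1]$ and state $X_k=(x_k,v_k,\dots,v_{k-s+1})$. Let $\lambda_k=1$ for $k\ge T$, with $X_T$ arbitrary. Then $r_k=-\vartheta x_{k+1}$, where $\vartheta=h(\sigma)/(1-h(\sigma))>0$. Define
$$W_k=\vartheta x_k^2+\sum_{j\in S}\Big(\sum_{i\ge j}\bar\alpha_i\Big)v_{k-j}^2.$$
Since
$$\vartheta(x_{k+1}^2-x_k^2)\le2(e_k-v_{k+1})v_{k+1}\le(\rho-2)v_{k+1}^2+\sum_i\bar\alpha_iv_{k-i}^2,$$
we have $W_{k+1}-W_k\le-2(1-\rho)v_{k+1}^2$. Therefore
$$\sum_{k>T}v_k^2\le\frac{W_T}{2(1-\rho)}.\tag{3.7}$$
Together with $\vartheta|x_{k+1}|\le|v_{k+1}|+|e_k|$, this gives $\sum_{k\ge T}|X_k|^2\le C|X_T|^2$, with $C>1$ independent of $T$. As in Datko's argument [5], the tails of this series then decrease by the factor $1-1/C$ at each step. Hence $|X_{T+l}|\le Dq^l|X_T|$, with $D$ and $q<1$ independent of $T$.

*Step 2. Sparse exceptions preserve damping.* Fix finitely many coordinates, and let $X_k$ be their joint state. A step with any $\lambda_k>0$ multiplies $|X_k|$ by at most a fixed constant. By Step 1, there is $P$ such that any $P$ consecutive steps, at most one of which has $\lambda_k\ne1$, reduce $|X_k|$ to at most half its value. Consequently there is $C'$ such that
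$$\sum_{k\ge T}|X_k|^2\le C'|X_T|^2\tag{3.8}$$
whenever the indices $k\ge T$ with $\lambda_k\ne1$ lie in one residue class modulo $P$. The constant $C'$ depends neither on $T$ nor on the exceptional stepsizes.

*Step 3. Negative gains produce growth with small increments.* Given $P$, $T$ and $n$, choose a set $\mathcal K$ of indices $k\ge T$, all in one residue class modulo $P$, such that $t_k<0$ on $\mathcal K$ and $\sum_{k\in\mathcal K}t_k^2=\infty$. For small $\tau>0$, consider the scalar recursion
$$x_0=2^{-n},\qquad r_k=\tau t_k\omega_k\ \ (k\in\mathcal K),\qquad r_k=0\ \ (k\notin\mathcal K).\tag{3.9}$$
By (2.2), $z_{k+1}-z_k$ equals $\tau t_k^2\omega_k$ on $\mathcal K$ and vanishes elsewhere. By Lemma 2.5,
$$\max\{|z_k-x_k|,|z_k-\omega_k|\}\le C_0\tau\max_{j<k}|\omega_j|,$$
where $C_0$ depends only on $s$ and $\rho$. Assume $C_0\tau\le1/4$. Induction shows that $\{z_k\}$ is nondecreasing and that $x_k,\omega_k\in[z_k/2,2z_k]$. It follows that $z_{k+1}\ge(1+\tau t_k^2/2)z_k$ on $\mathcal K$, so $z_k\to\infty$.

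Let $N$ be the first index with $z_N>4n$. Then $N>T$ and $x_N>2n$. If $2\tau\sup_kt_k^2\le1$, then also $z_N\le8n$. Finally, $r_k^2=\tau\omega_k(z_{k+1}-z_k)\le\tau(z_{k+1}^2-z_k^2)$, and hence
$$\sum_{k\le N}v_k^2\le\frac1{(1-\rho)^2}\sum_{k<N}r_k^2\le\frac{64n^2\tau}{(1-\rho)^2}.\tag{3.10}$$

*Step 4. Induction.* After stage $n$, we shall have fixed $\sigma_1,\dots,\sigma_n$, an index $N_n$, and $\lambda_k$ for $k<N_n$, with two properties. First, $x^{(n)}_{N_n}>n$. Second, the first $n$ coordinates, continued with $\lambda_k=1$ for $k\ge N_n$, satisfy $\sum_k\|v_k\|^2<1$. Start with $N_0=0$.

Suppose that stage $n-1$ is complete and that its sum equals $1-3\delta$. Take $P$ and $C'$ from Step 2 for the first $n-1$ coordinates. By Step 1, we can choose $T\ge N_{n-1}$ with $C'|X_T|^2<\delta$. Apply Step 3 with $\tau$ small, in particular with $\tau\sup_k|t_k|<\gamma$, and put $N_n=N$.

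For $k\in\mathcal K$ with $k<N$, define $\lambda_k$ by $h(\lambda_k\sigma_n)=\tau|t_k|$. Give the other new stepsizes the value $1$. If $\sigma_n$ is small, all these stepsizes are at least $1$. By (3.8), the old coordinates contribute less than $1-2\delta$ to the new sum, whatever $\sigma_n$ is.

As $\sigma_n\to0$, the $n$th coordinate converges to the solution of (3.9) up to time $N$. Moreover, $W_N\le\vartheta x_N^2+\sum_{k\le N}v_k^2$ and $\vartheta\to0$. By (3.7) and (3.10), choosing first $\tau$ and then $\sigma_n$ small makes the contribution of this coordinate less than $\delta$, while $x_N^{(n)}>n$. This completes stage $n$.

The resulting run in $\ell^2$ is unbounded. Every finite partial sum of $\sum_k\sum_n|v_k^{(n)}|^2$ is part of the sum at some stage. Hence $\sum_k\|v_k\|^2\le1$, and (d) fails. □

To treat boxes, we repeat short strings of steps. A *pattern* consists of vectors $\alpha_{\cdot,k}\in\mathcal B$ and numbers $l_k>0$ for $0\le k<Q$, with $\alpha_{\cdot,k}=0$ for $k<s$. Its *multiplier* $\Pi(\tau)$ is the value $x_Q$ produced by
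$$x_0=1,\qquad x_{k+1}=(1-h(l_k\tau))\omega_k.$$
The first $s$ steps have no inertia, so a pattern never uses increments from before its start. There is $B\ge1$ such that, for $\operatorname{Re}\tau\ge0$, we have $|\Pi(\tau)|\le B$ and all increments in the pattern have modulus at most $B\min\{1,|\tau|\}$.

**Lemma 3.2.** *Let $\nu\in\{1,2\}$ and $\zeta\in\{1,\mathrm i\}$. Suppose that a pattern satisfies $|\Pi(\zeta\tau)|\ge1+c\tau^\nu$ for $0<\tau\le\tau_0$, where $c>0$. Let $\{\epsilon_k\}$ be positive and nonincreasing, with $\sum_k\epsilon_k^\nu=\infty$. Then there is an unbounded run with parameters in $\mathcal B$ such that*
$$\|v_{k-i}\|\le\epsilon_k\quad\text{for all }i\in S\text{ whenever }\alpha_{\cdot,k}\ne0.\tag{3.11}$$

*Proof.* Call a step with $\alpha_{\cdot,k}=0$ and $\lambda_k=1$ a *rest*. Suppose that $\sigma_1,\dots,\sigma_{n-1}$ and the steps before time $T$ have been fixed. Suppose also that (3.11) holds strictly for $k<T$ in these $n-1$ old coordinates.

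A rest multiplies the norm of the old coordinates by at most some $q<1$. Choose $P>Q$ with $Bq^{P-Q}\le1/2$, and divide the times from $T$ on into blocks of length $P$, numbered $j=0,1,\dots$. Put $\theta_j=\min\{1,\epsilon_{T+(j+1)P}\}$. Monotonicity of $\{\epsilon_k\}$ gives $\sum_j\theta_j^\nu=\infty$.

Let $Y$ be the norm of the old coordinates at time $T$. Call block $j$ *active* if $B2^{-j}Y\le\theta_j/3$. The sum of $\theta_j^\nu$ over the inactive blocks is finite, so the sum over the active blocks diverges.

Put $\delta=\min\{\tau_0,1/(3Bn)\}$. In an active block $j$, perform the pattern with stepsizes $l_k\delta\theta_j/\sigma_n$ and then rest. In an inactive block, only rest. Every block at least halves the norm of the old coordinates, whatever $\sigma_n$ is. Their increments during the pattern in block $j$ therefore have norm at most $\theta_j/3$.

In the limit $\sigma_n\to0$, the $n$th coordinate stays at $2^{-n}$ until time $T$, is unchanged by rests, and is multiplied by $\Pi(\zeta\delta\theta_j)$ in each active block. Its modulus at the ends of the blocks tends to infinity. End the stage after the first block at which this limiting modulus exceeds $n$. In the patterns used, the limiting increments of this coordinate are at most $B\delta\theta_jn\le\theta_j/3$.

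Only finitely many steps are involved. Hence, for small $\sigma_n$, all new stepsizes are at least $1$, the $n$th coordinate ends with modulus greater than $n$, and (3.11) holds strictly up to the end of the stage in the first $n$ coordinates. Induction on $n$ and passage to the limit prove the lemma. □

A positive nonincreasing sequence $\{\epsilon_k\}$ is called *safe* for $(\mathcal B,\gamma)$ if every run with $\alpha_{\cdot,k}\in\mathcal B$ and $E_k\le\epsilon_k$ for all $k$ converges.

**Theorem 3.4.** (Exact safeguards) *Fix $\gamma\in(0,2)$ and a box $\mathcal B$. Let $\{\epsilon_k\}$ be positive and nonincreasing.*

(i) *If $a\ge1$ or $a+b>1$, then $\{\epsilon_k\}$ is safe if and only if $\sum_k\epsilon_k<\infty$. Moreover, some unbounded run with parameters in $\mathcal B$ satisfies (1.3).*

(ii) *If $a<1$, $a+b\le1$ and $\mu<\mu_*(\mathbf a)$, then $\{\epsilon_k\}$ is safe if and only if $\sum_k\epsilon_k^2<\infty$.*

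(iii) *If $b=0$, $a<1$ and $\mu\ge\mu_*(\mathbf a)$, then every such sequence is safe.*

*Proof.* Sufficiency follows from Corollary 3.1(d), Corollary 3.1(b) and Theorem 3.2(i), respectively. For necessity we construct unbounded runs.

Condition (3.11) gives $E_k\le(a+b)\epsilon_k$, and we may rescale $\{\epsilon_k\}$. For $\epsilon_k=1/(k+1)$, it also gives (1.3). When $a<1$, it therefore suffices to find suitable patterns. We extend the parameters of a pattern by zero for $k\ge Q$, and compute its gain backwards from $t_k=1$ for $k\ge Q$. Then $p_Q=0$ and $\Pi=z_Q$.

*Case 1: $a<1<a+b$.* Let $Q\ge2s$. Take $\alpha_{i,k}=a_i$ for $s\le k<Q$, except that $\alpha_{i,s+i}=-b_i$. For $s\le k<Q$, the gain equation involves only the $a_i$, and $t_k\to M$ as $Q-k\to\infty$. Hence
$$t_{s-1}=1-\sum_ib_it_{s+i}\longrightarrow1-bM<0\qquad(Q\to\infty).$$
Fix $Q$ with $t_{s-1}<0$. Take $l_{s-1}=1$ and the other $l_k$ so small that $\sum_{k<Q}l_kt_k<0$. By (2.2),
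$$\Pi(\tau)=1+\sum_{k<Q}t_kr_k=1-\gamma\tau\sum_{k<Q}l_kt_k+O(\tau^2).$$
Lemma 3.2 applies with $\zeta=1$ and $\nu=1$.

*Case 2: $a<1$ and $\mu<\mu_*(\mathbf a)$.* Take $\alpha_{i,k}=a_i$ for $s\le k<Q$, all $l_k=1$, and $\zeta=\mathrm i$. Multiplication by $\mathrm i$ is skew, so (3.1) is an equality for $u=0$. Since $r_k=-\mathrm i\gamma\tau+O(\tau^2)$,
$$|\Pi(\mathrm i\tau)|^2=1+\gamma^2\tau^2\sum_{k<Q}t_k\Big(\sum_{l\le k}K(k,l)-\mu\Big)+O(\tau^3).$$
The summands are bounded uniformly in $k$ and $Q$. When both $k$ and $Q-k$ tend to infinity, the quantities in the proof of Lemma 2.5 satisfy $t_k\to M$, $D_{j,k}\to D_j^*$ and $\sum_lG(k-j,l)\to M$. The summands therefore tend to $M(\mu_*(\mathbf a)-\mu)>0$. For large $Q$ their sum is positive, and Lemma 3.2 applies with $\nu=2$.

*Case 3: $a\ge1$.* After shrinking the box we may assume $a=1$. Let $\sum_k\epsilon_k=\infty$. In real $\ell^2$, take $f=0$, $\lambda_k=1$ and $(Ax)^{(n)}=(x^{(n)})^+/n$. Put $\hat\epsilon_{k+1}=\epsilon_k$ for $k\ge0$ and $\hat\epsilon_k=\epsilon_0$ for $k\le0$. Choose
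$$\alpha_{i,k}=a_i\hat\epsilon_{k+1}/\hat\epsilon_{k-i}\in[0,a_i].$$
Consider the $n$th coordinate, with a positive initial value. The numbers $\psi_k=-v_k/\hat\epsilon_k$ satisfy
$$\psi_{k+1}=\sum_ia_i\psi_{k-i}+h(1/n)\,\omega_k^+/\hat\epsilon_{k+1}.$$
Thus $\psi_k\ge0$ and $\psi_1>0$. The quantity $I_k=\sum_{j\in S}(\sum_{i\ge j}a_i)\psi_{k-j}$ satisfies
$$I_{k+1}-I_k=h(1/n)\,\omega_k^+/\hat\epsilon_{k+1}\ge0,\qquad\psi_k\le I_k\le\sum_{j\in S}\psi_{k-j}.$$
So any $s$ consecutive terms of $\{\psi_k\}_{k\ge1}$ have sum at least $I_1=\psi_1$. Since $\{\hat\epsilon_k\}$ is nonincreasing and not summable, $\sum_k\hat\epsilon_k\psi_k=\infty$. Hence $\omega_k\le x_k\to-\infty$. It follows that $I_k$ is eventually constant and that $\{\psi_k\}$ is bounded.

By positive homogeneity, we can choose $x_0^{(n)}\in(0,2^{-n}]$ such that $\sup_k\psi_k^{(n)}\le2^{-n}$. The full iteration is unbounded and satisfies $\|v_k\|\le\hat\epsilon_k$, whence $E_k\le\epsilon_k$. It never stops, because $\omega_k^{(n)}/x_0^{(n)}\to1$ as $n\to\infty$, whereas $\Gamma$ is the nonpositive cone. The choice $\epsilon_k=1/(k+1)$ gives (1.3). □

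**Remark 3.2.** For nonnegative boxes, Theorem 3.4 covers every case. The runs in Case 2 also show that (1.2) alone does not imply boundedness, contrary to the first assertion of [15, Theorem 3.1].

## 4. Applications to variational inequality problems

Let $C\subset H$ be nonempty, closed and convex, and let $A=N_C$ be its normal cone. Then (1.1) becomes
$$\text{find }x^*\in C\text{ such that }\langle f(x^*),x-x^*\rangle\ge0\text{ for all }x\in C.\tag{4.1}$$
Since $J_\lambda^{N_C}=P_C$, step (S.1) uses $y_k=P_C(\omega_k-\lambda_kf(\omega_k))$. This is the multi-step version [15, Algorithm 4.1] of the method in [6].

**Corollary 4.1.** *Suppose that (4.1) is solvable, that Conditions (ii) and (iii) and the stepsize conditions hold, and that the algorithm does not stop. If the hypotheses of Theorem 3.1 or Theorem 3.2 hold, then $\{x_k\}$, $\{y_k\}$ and $\{\omega_k\}$ converge weakly to the same solution of (4.1).*

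## 5. Examples

**Example 5.1.** We give a counterexample to [15, Theorem 3.1 and Corollary 3.1] with $|\alpha_k|\le3/4$ and $\lambda_k\in\{1,12\}$.

Let $H=\ell^2$, $s=1$, $\gamma=1$, $f=0$ and $A=\partial F$, where $F(x)=\sum_n8^{-n}|x^{(n)}|$. Then $\Gamma=\{0\}$, and we may take $L=1/13$, so that $\lambda_k<1/L$. In the variables $\xi^{(n)}=8^nx^{(n)}$, each step consists of extrapolation followed by soft thresholding at level $\lambda_k$. Start from $\xi^{(n)}=12n$.

An *ascent* consists of three steps with
$$(\alpha_k,\lambda_k)=(0,12),\quad(-3/4,1),\quad(3/4,1).$$
It moves every coordinate $\xi\ge12$ along
$$\xi\ \to\ \xi-12\ \to\ \xi-4\ \to\ \xi+1.$$
A *descent* is one step with $(\alpha_k,\lambda_k)=(0,1)$. It lowers every coordinate $\xi\ge1$ by $1$. Both operations leave zero coordinates at zero.

Stage $n=1,2,\dots$ consists of $16^n$ ascents followed by $16^n+12$ descents. By induction, it starts from $\xi^{(j)}=12(j-n+1)^+$. After its ascents, $x^{(n)}=8^{-n}(16^n+12)>2^n$. Thus the iterates are unbounded and cannot converge weakly. The algorithm never stops, since $\omega_k\ne0$ for all $k$.

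Every step in stage $n$ satisfies $\|v_k\|^2\le144\sum_{j\ge n}64^{-j}\le147\cdot64^{-n}$. Therefore
$$\sum_k\|v_k\|^2\le147\sum_n(4\cdot16^n+12)64^{-n}<\infty,$$
and both (1.2) and (1.3) hold.

The gain at the first step of each ascent is $1-\frac34(1+\frac34)=-\frac5{16}$, in agreement with Theorem 3.3. The faulty step in [15] comes after its formula (3.42). It uses $\alpha\theta\le|\alpha|\theta^+$, which fails when $\alpha$ and $\theta$ are both negative.

**Example 5.2.** Let $\gamma=1$. For $a<1$, the inequality $\mu\ge\mu_*(\mathbf a)$ becomes $\sum_i(2i+3)a_i\le1$. Theorems 3.2 and 3.4 give the following exact requirements on a positive nonincreasing tolerance in the rule $E_k\le\epsilon_k$.

| Parameters | Range | Requirement |
|---|---|---|
| $0\le\alpha_{i,k}\le a_i$ | $\sum_i(2i+3)a_i\le1$ | none |
| $0\le\alpha_{i,k}\le a_i$ | $a<1<\sum_i(2i+3)a_i$ | $\sum_k\epsilon_k^2<\infty$ |
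| $0\le\alpha_{i,k}\le a_i$ | $a\ge1$ | $\sum_k\epsilon_k<\infty$ |
| $s=1$, $-c\le\alpha_k\le c$ | $c\le1/4$ | none |
| $s=1$, $-c\le\alpha_k\le c$ | $1/3<c\le1/2$ | $\sum_k\epsilon_k^2<\infty$ |
| $s=1$, $-c\le\alpha_k\le c$ | $c>1/2$ | $\sum_k\epsilon_k<\infty$ |

The fourth row follows from Theorem 3.2(ii), since $\mu_*(1/4)=5/9<\sqrt{1/2}$.

## 6. Conclusion

Within the class (1.2), the summability condition guarantees convergence of the MiPCA exactly when the negative part of the gain is square-summable. The gain also yields convergence for much larger coefficients, the exact range of boxes for conditional convergence, and the exact range of nonnegative boxes for unconditional convergence.

Two questions remain open here. We have not determined the exact unconditional range for signed boxes. We also do not know whether the converse statements remain true in finite dimension or for constant stepsizes.
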